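# Uncountable non-uniqueness of best approximation by neural networks and a sharp threshold for radial units

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $G$ be the set of translates of a non-zero radial function $g\in\mathscr L_2(\mathbb R^d)$, $d\ge2$. It is shown that, for each $n$, there is a continuous best approximation map from some non-empty open set to $span_n\,G$ if and only if $g$ has square-integrable derivatives up to order two. Below this threshold, targets with uncountably many best approximations are dense in every open set on which best approximations exist. Such open sets surround all networks with $n$ distinct centers and non-zero weights. For $n$ Heaviside perceptrons in $\mathscr L_p([0,1]^d)$, $1<p<\infty$, the best approximations form a set of Hausdorff dimension at least $p$ for a dense set of targets. For rectifier networks of any fixed architecture with an output bias, on a bounded domain, dimension at least one occurs densely in every open set on which best approximations exist.

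*Keywords:* Best approximation; Metric projection; Continuous selection; Splitting point; Radial-basis-function networks; Perceptron networks; Hausdorff dimension

## 1. Introduction

When a function in $\mathscr L_p$, $1<p<\infty$, is approximated from a finite-dimensional subspace, the best approximation exists, is unique, and depends continuously on the function. Networks with $n$ hidden units taken from a set $G$ form a different kind of set, the set $span_n\,G$ of linear combinations of at most $n$ elements of $G$. For such sets all three properties can fail.

Kainen, Kůrková and Vogt [11] proved that, for infinite and linearly independent $G$, no best approximation map to $span_n\,G$ is continuous on a neighborhood of zero. They studied near best approximations further in [12,13]. Christof and Kowalczyk [7] extended the failure of well-posedness to networks of arbitrary depth. For finite samples, Christof [6] obtained uncountably many targets with more than one best approximation, and an alternative between infinite non-uniqueness for some targets and spurious minima or basins.

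These results do not decide whether continuity survives on some other open set, or how severely uniqueness can fail near a given target. By a theorem of Stechkin [20], the targets with several best approximations form a set of the first category in a uniformly convex space. They can nevertheless be dense. This happens for typical compact sets in the sense of Baire category (see Zamfirescu [21], Kolář [15] and, for higher finite multiplicities, De Blasi and Zamfirescu [8]), but such theorems say nothing about a prescribed family of functions. In the opposite direction, it is classical that best approximation in a Hilbert space is well behaved near a smooth manifold (see e.g. [4]). Bioli et al. [3] have established a manifold structure for irreducible hyperbolic tangent networks.

In this paper we find the exact dividing line for radial networks of fixed width in $\mathscr L_2(\mathbb R^d)$, $d\ge2$. If the unit lies in the Sobolev space $W^{2,2}$, best approximation is unique and Lipschitz near every network with $n$ distinct centers and non-zero weights. If it does not, every ball contains a target with either no best approximation or uncountably many. Near the networks just mentioned, only the second alternative occurs. Thus, for these units, the neighborhoods of zero in [11] can be replaced by arbitrary non-empty open sets exactly when the unit is not in $W^{2,2}$.

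The explanation is a regularity principle: for densely many targets, some *average* of the best approximations has two derivatives. Countably many translates of a rough radial function cannot have a non-zero average that smooth. A second argument applies in $\mathscr L_p$, $1<p<\infty$, on bounded domains. It shows that Heaviside and rectifier networks have sets of best approximations of positive Hausdorff dimension, densely in every open set on which best approximations exist.

Section 2 fixes notation and states the results we quote. Section 3 gives the two general constructions of targets. Section 4 applies them to radial and perceptron networks, and Section 5 describes the limits of the results.

## 2. Preliminaries

All spaces of targets are real. For a non-empty subset $Z$ of a Banach space $X$, we write $\|f-Z\|=\inf_{z\in Z}\|f-z\|$ and
$$P_Z(f)=\{z\in Z:\|f-z\|=\|f-Z\|\}.$$
An *existence ball* for $Z$ is a non-empty open ball $B$ such that $P_Z(f)\ne\emptyset$ for all $f\in B$. As in [11], $f$ is a *splitting point* if $P_Z(f)$ has more than one element. If $X$ is strictly convex, a best approximation map defined near a splitting point is discontinuous there [11, Lemma 3.1 and the proof of Theorem 3.2].

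For compact $K\subset X$, let $\mathscr M(K)$ be the set of Borel probability measures on $K$. It is convex and weak\* compact. An *average* of $K$ is an element $\int z\,d\mu(z)$ with $\mu\in\mathscr M(K)$. The averages form the closed convex hull of $K$.

When $X$ is a Hilbert space, we use Asplund's function [2]
$$\Psi_Z(f)=\sup_{z\in Z}\left(\langle f,z\rangle-\tfrac12\|z\|^2\right)=\tfrac12\|f\|^2-\tfrac12\|f-Z\|^2 .$$
It is convex and continuous. Its *subdifferential* $\partial\Psi_Z(f)$ consists of those $u$ for which $\Psi_Z(y)\ge\Psi_Z(f)+\langle u,y-f\rangle$ for all $y$. It is monotone: $\langle u-u',f-f'\rangle\ge0$ if $u\in\partial\Psi_Z(f)$ and $u'\in\partial\Psi_Z(f')$.

We write $|E|$ for Lebesgue measure, $\dim$ for Hausdorff dimension, and $\hat g$ for the Fourier transform. The space $W^{s,2}=W^{s,2}(\mathbb R^d)$ is defined by $\int(1+|\xi|^2)^s|\hat g|^2<\infty$. Constants denoted by $C$ may change from line to line.

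The following four results are quoted, in order, from Fan and Glicksberg [9,10], Nazarov [18], the standard theory of Hausdorff measures [17], and Kainen, Kůrková and Vogt [14].

(F) *A set-valued map of a non-empty compact convex subset of a locally convex Hausdorff space into itself, with closed graph and non-empty convex values, has a fixed point.*

(N) *Let $q(t)=\sum_{i=1}^m c_ie^{\mathrm i\lambda_it}$ with real $\lambda_i$, and let $T$ be a subset of positive measure of a bounded interval $I$. Then $\sup_I|q|\le(C|I|/|T|)^{m-1}\sup_T|q|$, with $C$ absolute.*

(M) *Suppose a probability measure on a compact subset $L$ of a finite-dimensional normed space gives mass at most $Cs^\alpha$ to each ball of radius $s$ centered in $L$. Then $\dim L\ge\alpha$.*

(E) *For $1\le p<\infty$, every function in $\mathscr L_p([0,1]^d)$ has a best approximation by linear combinations of $n$ characteristic functions of half-spaces.*

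## 3. Targets with many best approximations

This section gives two ways of constructing a target near a given one. We first observe that, where best approximations exist, the approximating set can locally be replaced by a compact set.

**Lemma 3.1.** *Let a subset $Z$ of a Banach space be the union of a countable family of non-empty compact sets, and let $B$ be an existence ball. Then there are an open ball $B'\subseteq B$ and a member $K$ of the family such that $\|f-K\|=\|f-Z\|$, and hence $P_K(f)\subseteq P_Z(f)$, for all $f\in B'$.*

**Proof.** The sets $\{f\in B:\|f-K\|=\|f-Z\|\}$ are closed in $B$ and cover $B$. By Baire's theorem one of them has an interior point. □

In a Hilbert space, the subdifferential then consists of averages of best approximations. This is a standard fact about maxima of affine functions.

**Lemma 3.2.** *Let $K\subseteq Z$ be a compact subset of a Hilbert space, and suppose that $\|f-K\|=\|f-Z\|$ on an open ball $B'$. For $f\in B'$, every $u\in\partial\Psi_Z(f)$ is an average of $P_K(f)$.*

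**Proof.** Fix $h$, and for small $t>0$ choose $z_t\in P_K(f+th)$. Then
$$t\langle u,h\rangle\le\Psi_Z(f+th)-\Psi_Z(f)\le t\langle z_t,h\rangle .$$
A cluster point $z$ of $z_t$ as $t\to0$ belongs to $P_K(f)$ and satisfies $\langle u,h\rangle\le\langle z,h\rangle$. As $h$ is arbitrary, $u$ lies in the closed convex hull of $P_K(f)$. □

The next theorem is the regularity principle. Its proof applies to Asplund's function the method of Brezis [5] for the regularity of variational inequalities.

**Theorem 3.3.** *Let $Z$ be a subset of a Hilbert space $X$ with $0\in Z$. Let $A$ be a non-negative self-adjoint operator on $X$ such that*
$$\Psi_Z(e^{-tA}f)\le\Psi_Z(f)\qquad(f\in X,\ t>0).\tag{1}$$
*Then the set of $f$ for which $\partial\Psi_Z(f)$ meets the domain of $A$ is dense in $X$.*

**Proof.** Write $\Psi=\Psi_Z$. For $\lambda>0$ put $R_\lambda=(I+\lambda A)^{-1}$ and $A_\lambda=AR_\lambda=(I-R_\lambda)/\lambda$. Since $R_\lambda=\int_0^\infty e^{-t}e^{-\lambda tA}dt$, convexity and (1) give $\Psi(R_\lambda f)\le\Psi(f)$. Also $0\le\Psi(f)\le\frac12\|f\|^2$.

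If $u\in\partial\Psi(f)$, the subgradient inequality with $y=u$ and with $y=R_\lambda f$ therefore yields
$$\langle u,f\rangle\ge\tfrac12\|u\|^2,\qquad\langle A_\lambda u,f\rangle\ge0.\tag{2}$$

Fix $f_0$ in the domain of $A$ and $\varepsilon>0$. The function
$$f\mapsto\Psi(f)+\frac1{2\varepsilon}\left\langle(I+A_\lambda)^{-1}(f-f_0),f-f_0\right\rangle$$
is convex, continuous and coercive, so it has a minimizer $f_\lambda$. The condition for a minimum is
$$f_0-f_\lambda=\varepsilon(u_\lambda+A_\lambda u_\lambda)\quad\text{for some }u_\lambda\in\partial\Psi(f_\lambda).\tag{3}$$
By (2), $\langle f_0-f_\lambda,f_\lambda\rangle\ge0$. Hence $\|f_\lambda\|\le\|f_0\|$, and (2) gives $\|u_\lambda\|\le2\|f_0\|$. Moreover,
$$\|f_0-f_\lambda\|^2\le\langle f_0-f_\lambda,f_0\rangle=\varepsilon\langle u_\lambda,f_0+A_\lambda f_0\rangle\le2\varepsilon\|f_0\|\left(\|f_0\|+\|Af_0\|\right).\tag{4}$$

Now let $\lambda\to0$ with $\varepsilon$ fixed. By (3), the vectors $a_\lambda=A_\lambda u_\lambda$ satisfy $\|a_\lambda\|\le M$ with $M$ independent of $\lambda$. Monotonicity of $\partial\Psi$ and (3) imply
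$$\|u_\lambda-u_{\lambda'}\|^2\le-\langle a_\lambda-a_{\lambda'},u_\lambda-u_{\lambda'}\rangle .$$
Substitute $u_\lambda=R_\lambda u_\lambda+\lambda a_\lambda$ on the right, and likewise for $\lambda'$. Since $a_\lambda=AR_\lambda u_\lambda$ and $A\ge0$, we obtain
$$\|u_\lambda-u_{\lambda'}\|^2\le-\langle a_\lambda-a_{\lambda'},\lambda a_\lambda-\lambda'a_{\lambda'}\rangle\le2M^2(\lambda+\lambda').$$
Thus $u_\lambda$ and $R_\lambda u_\lambda$ converge in norm to some $u$. The vectors $AR_\lambda u_\lambda$ are bounded and the graph of $A$ is weakly closed, so $u$ lies in the domain of $A$.

Along a subsequence, $f_\lambda$ converges weakly to some $f$. Since $\Psi$ is weakly lower semicontinuous, the subgradient inequality passes to the limit, and $u\in\partial\Psi(f)$. The bound (4) holds for $f$ as well. As $\varepsilon$ is arbitrary and the domain of $A$ is dense, the theorem follows. □

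Condition (1) holds in two settings natural for networks.

(a) Let $Z\subset\mathscr L_2(\mathbb R^d)$ be invariant under translations, and let $A=-\Delta$, with domain $W^{2,2}$. Then $\Psi_Z$ is translation invariant, and $e^{-tA}f$ is a mean of translates of $f$. So (1) follows from convexity.

(b) Let $X$ be the $\mathscr L_2$-space of the standard Gaussian measure, let $Z$ be invariant under the substitutions $x\mapsto ax+b$ with $a>0$, and let $A=-\Delta+x\cdot\nabla$. Put $z_\xi(x)=z(e^{-t}x+\sqrt{1-e^{-2t}}\,\xi)$ with $\xi$ standard Gaussian. Then $e^{-tA}z=\mathbb E z_\xi$ and $\mathbb E\|z_\xi\|^2=\|z\|^2$. Hence
$$\langle e^{-tA}f,z\rangle-\tfrac12\|z\|^2=\mathbb E\left(\langle f,z_\xi\rangle-\tfrac12\|z_\xi\|^2\right)\le\Psi_Z(f).$$

Theorem 3.3 and the two lemmas give the following.

**Corollary 3.4.** *In setting* (a) *or* (b)*, let $Z$ be a countable union of compact sets with $0\in Z$. Then every existence ball contains a target $f$ such that some average of a compact subset of $P_Z(f)$ lies in the domain of $A$.*

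Our second construction works in $\mathscr L_p$. We alter the target so that it penalizes approximants wherever a given distribution of approximants is too concentrated, and then take a fixed point. Such a fixed point is an equilibrium of an anonymous game in the sense of Mas-Colell [16].

Let $\Omega\subset\mathbb R^d$ be bounded and open, and write $x=(x',x_d)$. Let $Q=D\times I\subset\Omega$, where $D$ is a closed cube in $\mathbb R^{d-1}$ and $I$ is an interval. (For $d=1$, $D$ is a point of measure one.) Let $\mathscr A$ be the $d$-dimensional space of affine functions on $D$, with the maximum norm. For $\ell\in\mathscr A$ define the slab
$$S(\ell,s)=\{x\in Q:|x_d-\ell(x')|<s\}.$$
Fix a bounded measurable function $f_0$ on $\Omega$ and a number $M$. For measurable $E\subseteq Q$, let $f_E$ equal $M$ on $E$ and $f_0$ elsewhere.

**Theorem 3.5.** *Let $K$ be a non-empty compact subset of $\mathscr L_p(\Omega)$, $1<p<\infty$; let $z\mapsto\ell_z$ be a continuous map of $K$ into $\mathscr A$; and let $\eta>0$. Suppose that, for all $z\in K$,*
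$$z\notin P_K(f_E)\quad\text{whenever}\quad 0<s<\eta,\quad|E|<\eta,\quad S(\ell_z,s)\subseteq E\subseteq Q.\tag{5}$$
*Then there is a set $E\subseteq Q$ with $|E|<\eta$ and $\dim\{\ell_z:z\in P_K(f_E)\}\ge1$.*

**Proof.** Put $s_j=2^{-j}$, and let $L_j$ be a maximal $s_j$-separated subset of $\{\ell_z:z\in K\}$. It is finite. For $\ell\in L_j$ choose a continuous $\chi_{j,\ell}:K\to[0,1]$ that equals $1$ where $\|\ell_z-\ell\|\le2s_j$ and $0$ where $\|\ell_z-\ell\|\ge3s_j$. Comparison of volumes in $\mathscr A$ shows that $\sum_{\ell\in L_j}\chi_{j,\ell}\le7^d$.

For $\mu\in\mathscr M(K)$ define
$$\tau_{j,\ell}(\mu)=\min\left\{1,\frac1{j^2s_j}\int\chi_{j,\ell}\,d\mu\right\},\qquad E(\mu)=\bigcup_{j\ge j_0}\ \bigcup_{\ell\in L_j}S\bigl(\ell,2s_j\tau_{j,\ell}(\mu)\bigr).$$
The slabs with index $j$ have total measure at most $4\cdot7^d|D|/j^2$. We can therefore fix $j_0$ so that $s_{j_0}<\eta$ and $|E(\mu)|<\eta$ for all $\mu$.

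The characteristic function of each slab depends continuously on $\mu$ in $\mathscr L_1$, and the total measure of the slabs with large $j$ is uniformly small. Hence $\mu\mapsto f_{E(\mu)}$ is continuous into $\mathscr L_p(\Omega)$.

Assign to $\mu$ the non-empty convex set of those $\mu'\in\mathscr M(K)$ that are supported by $P_K(f_{E(\mu)})$. The graph of this map is closed, being the zero set of the continuous function
$$(\mu,\mu')\mapsto\int\|f_{E(\mu)}-z\|\,d\mu'(z)-\|f_{E(\mu)}-K\| .$$
By (F) there is a measure $\mu$ supported by $P_K(f_E)$, where $E=E(\mu)$.

Let $z\in P_K(f_E)$ and $j\ge j_0$, and choose $\ell\in L_j$ with $\|\ell-\ell_z\|\le s_j$. If $\tau_{j,\ell}(\mu)=1$, then $E$ contains $S(\ell_z,s_j)$, contrary to (5). Therefore
$$\mu\{y:\|\ell_y-\ell_z\|\le s_j\}\le\int\chi_{j,\ell}\,d\mu<j^2s_j .$$
So (M) applies, with every $\alpha<1$, to the image of $\mu$ under $z\mapsto\ell_z$. □

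## 4. Application to radial and perceptron networks

Let $g\in\mathscr L_2(\mathbb R^d)$ be radial and non-zero, and let $G=\{g(\cdot-v):v\in\mathbb R^d\}$. The elements of $span_n\,G$ are the networks
$$z=\sum_{i=1}^nw_ig(\cdot-v_i)=g*\nu_z,\qquad\nu_z=\sum_{i=1}^nw_i\delta_{v_i}.$$
Convolution with $g$ is injective on compactly supported distributions, because their Fourier transforms are analytic and $\hat g\neq0$ on a set of positive measure. In particular, $G$ is linearly independent and $z$ determines $\nu_z$. We call $z$ *regular* if it has $n$ distinct centers $v_i$ with non-zero weights $w_i$.

The first lemma shows that networks close to a regular one have close parameters, however rough $g$ may be.

**Lemma 4.1.** *If $z_j\in span_n\,G$ converges to a regular network $z_0$, then, after relabeling, the centers and weights of $z_j$ converge to those of $z_0$. Every regular network is the center of an existence ball.*

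**Proof.** Put $\nu_j=\nu_{z_j}-\nu_{z_0}$, a measure with at most $2n$ atoms. Since $\hat g$ is radial, there is a compact set $T\subset(0,\infty)$ of positive measure such that $|\hat g(\xi)|$ is bounded away from zero for $|\xi|\in T$. For a unit vector $\omega$ put
$$e_j(\omega)=\int_T|\hat\nu_j(t\omega)|^2dt .$$
By Plancherel's theorem, the integral of $e_j$ over the unit sphere tends to zero.

On at least half of $T$ we have $|\hat\nu_j(t\omega)|^2\le2e_j(\omega)/|T|$. Applying (N) to that subset gives
$$|\hat\nu_j(r\omega)|^2\le C(1+r)^{4n-2}e_j(\omega)\qquad(r\ge0).$$
Hence $\hat\nu_j\to0$, and so $\nu_j\to0$, as tempered distributions.

Take arbitrarily small disjoint balls about the $n$ centers of $z_0$. In each, take a test function equal to $1$ near the center. Testing shows that, for large $j$, each ball contains a center of $z_j$, and therefore exactly one. Thus the centers converge. The same test functions then show that the weights converge.

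It follows that some neighborhood of $z_0$ in $span_n\,G$ lies in a compact subset of $span_n\,G$. Any network at least as close to $f$ as $z_0$ is lies within $2\|f-z_0\|$ of $z_0$. So best approximations exist for all $f$ near $z_0$. □

The second lemma, a variant of Wiener's lemma on the atoms of a measure, shows that the roughness contributed by an atom cannot be cancelled. For it and the two results after it we assume:

(R) *Either $d\ge2$, or $d=1$ and $|\hat g|$ is non-increasing on $(0,\infty)$.*

**Lemma 4.2.** *Assume* (R)*. If $\nu$ is a finite signed measure with an atom and $g*\nu\in W^{2,2}$, then $g\in W^{2,2}$.*

**Proof.** Let $d\ge2$, and let $\sigma$ be normalized measure on the unit sphere. Since $\hat\sigma$ vanishes at infinity, dominated convergence gives
$$\int|\hat\nu(r\omega)|^2d\sigma(\omega)=\iint\hat\sigma(r(v-v'))\,d\nu(v)\,d\nu(v')\longrightarrow\sum_v\nu(\{v\})^2>0$$
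as $r\to\infty$. As $\hat g$ is radial, finiteness of $\int|\xi|^4|\hat g\hat\nu|^2$ implies finiteness of $\int|\xi|^4|\hat g|^2$.

For $d=1$, the means $r^{-1}\int_r^{2r}|\hat\nu|^2$ have the same positive limit. By monotonicity, for large $r$,
$$\int_{2r}^{4r}\xi^4|\hat g|^2\le Cr^5|\hat g(2r)|^2\le C\int_r^{2r}\xi^4|\hat g\hat\nu|^2 .$$
Summing over $r=2^j$ finishes the proof. □

We can now state the dichotomy.

**Theorem 4.3.** *Let $g\in\mathscr L_2(\mathbb R^d)$ be non-zero and radial, assume* (R)*, and let $Z=span_n\,G$, $n\ge1$.*

(i) *If $g\in W^{2,2}$, then $P_Z$ is single-valued and Lipschitz on a neighborhood of every regular network.*

(ii) *If $g\notin W^{2,2}$, then targets with uncountably many best approximations are dense in every existence ball. In particular, they are dense in a neighborhood of every regular network.*

**Proof.** (i) The map $\Phi$ from the parameters $\theta=(w_i,v_i)_{i\le n}$ to the network is of class $C^2$ into $\mathscr L_2$. Let $z_0=\Phi(\theta_0)$ be regular. The derivative of $\Phi$ at $\theta_0$ in the direction $(\alpha_i,\beta_i)_{i\le n}$ is
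$$g*\sum_i\left(\alpha_i\delta_{v_i}-w_i\,\beta_i\cdot\nabla\delta_{v_i}\right),$$
so $\Phi'(\theta_0)$ is injective.

The Hessian of $F_f(\theta)=\frac12\|f-\Phi(\theta)\|^2$ is $\Phi'(\theta)^*\Phi'(\theta)-\langle f-\Phi(\theta),\Phi''(\theta)\rangle$. Hence there are a closed ball $\Theta$ about $\theta_0$ and numbers $c,\rho>0$ such that this Hessian is at least $cI$ on $\Theta$ whenever $\|f-z_0\|<\rho$. By Lemma 4.1 we may decrease $\rho$ so that every network within $2\rho$ of $z_0$ lies in $\Phi(\Theta)$. Then $P_Z(f)=\{\Phi(\theta)\}$, where $\theta$ is the unique minimizer of $F_f$ on $\Theta$.

If $\theta'$ corresponds to another such target $f'$, the conditions for a minimum give
$$c|\theta'-\theta|^2\le\bigl(\nabla F_f(\theta')-\nabla F_{f'}(\theta')\bigr)\cdot(\theta'-\theta)\le C\|f-f'\|\,|\theta'-\theta| .$$
This proves (i).

(ii) Every open ball inside an existence ball is again an existence ball. So it suffices to find one such target in a given existence ball $B$. We may assume that $B$ misses the proper closed subspace $G^\perp$. Then $\Psi_Z(f)>0=\Psi_Z(0)$ for $f\in B$, and so $0\notin\partial\Psi_Z(f)$.

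The set $Z$ is the union of $\{0\}$ and the compact sets, indexed by $1\le k\le n$ and $m\ge1$, of networks with $k$ units satisfying
$$1/m\le|w_i|\le m,\qquad|v_i|\le m,\qquad|v_i-v_j|\ge1/m\quad(i\ne j).$$
On each of them $z\mapsto\nu_z$ is weak\* continuous, being the inverse of a continuous injection on a compact set. Let $K$ and $B'$ be given by Lemma 3.1.

By Theorem 3.3 in setting (a), there are $f\in B'$ and $u\in\partial\Psi_Z(f)\cap W^{2,2}$. By Lemma 3.2, $u=\int z\,d\mu(z)$ for some $\mu\in\mathscr M(P_K(f))$. Thus $u=g*\nu$, where the finite signed measure $\nu=\int\nu_z\,d\mu(z)$ is supported by the compact set $V$ of centers of the networks in $P_K(f)$.

Since $u\ne0$, we have $\nu\ne0$. By Lemma 4.2, $\nu$ has no atoms. Hence $V$ is uncountable, and so is $P_K(f)\subseteq P_Z(f)$. The last assertion follows from Lemma 4.1. □

An open set on which a continuous best approximation exists contains no splitting point. So Theorem 4.3 has the following consequence.

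**Corollary 4.4.** *Under the hypotheses of Theorem 4.3, the following are equivalent:*

(i) *$g\in W^{2,2}$;*

(ii) *there is a continuous best approximation map from some non-empty open subset of $\mathscr L_2(\mathbb R^d)$ to $span_n\,G$;*

(iii) *in some open ball, every target has at least one and at most countably many best approximations.*

The Gaussian satisfies these conditions. For $d\ge2$, the unit $(1-|x|^2)_+^\alpha$ with $\alpha>0$ satisfies them exactly when $\alpha>3/2$. The unit $e^{-|x|}$ satisfies them exactly when $d\ge3$.

The proof also estimates the set of centers. Suppose that $|\hat g(\xi)|\ge c(1+|\xi|)^{-\beta}$ with $c>0$ and $\beta<2+d/2$. Then the measure $\nu$ above belongs to $W^{2-\beta,2}$. If $\beta\le2$, it follows that $|V|>0$. If $\beta>2$, then $\dim V\ge d+4-2\beta$, because a compact set of dimension less than $d-2s$ supports no non-zero element of $W^{-s,2}$, $s>0$ [1, Chapters 2 and 5].

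We turn to perceptrons. Let $\Omega\subset\mathbb R^d$ be non-empty, bounded, open and connected. We consider two kinds of set $Z\subset\mathscr L_p(\Omega)$, distinguished by a degree $k$.

* *Heaviside networks* ($k=0$): $Z=span_n\,G$, where $n\ge1$ and $G$ consists of the characteristic functions of half-spaces.
* *Rectifier networks* ($k=1$): $Z$ consists of the functions computed by a fully connected network with activation $t_+=\max(t,0)$, fixed depth and widths, at least one hidden layer, and biases in all units, including the linear output unit.

In the second case the only use of the output bias is to ensure that $Z$ contains all functions $c+w(v\cdot x+b)_+$. So the result also covers $span_n\,G$ for rectifier units when $n\ge2$.

**Theorem 4.5.** *Let $1<p<\infty$, and let $Z$ be as above. Every existence ball contains a bounded target $f$ such that, in the metric of $\mathscr L_p(\Omega)$, $\dim P_Z(f)\ge p$ for Heaviside networks and $\dim P_Z(f)\ge1$ for rectifier networks.*

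**Proof.** *Step 1: a countable family of compact sets.* Let $Z_m$ consist of the networks whose parameters are bounded by $m$, using unit normals for half-spaces. It is a compact subset of $Z$. We regard each $z\in Z_m$ as defined on $\mathbb R^d$ by such a network. Its translates then restrict to elements of $Z$.

By induction on the layers, each network is a polynomial of degree at most $k$ on each cell of an arrangement of at most $N$ hyperplanes, where $N$ depends only on the architecture.

Suppose $z$ is not a single such polynomial on $\Omega$. Removing the pairwise intersections of the hyperplanes does not disconnect $\Omega$. Hence some point of $\Omega$ lies on exactly one hyperplane, with different polynomials on its two sides. In the rectifier case these polynomials agree on the hyperplane. After a permutation of coordinates, there is therefore a box
$$Q^+=D\times[c-3h,c+3h]\subset\Omega$$
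with rational data on which
$$z(x)=a(x)\pm\kappa\,(x_d-\ell(x'))_+^k .\tag{6}$$
Here $t_+^0$ is the Heaviside function, $a$ is a polynomial of degree at most $k$, $\kappa>0$, and $\ell$ is affine with $\ell(D)\subseteq[c-h,c+h]$.

Fix $m$, the permutation, the box and the sign. The set of $z\in Z_m$ satisfying (6) with $1/m\le\kappa\le m$ is compact. Indeed, the right-hand sides of (6) form the sum of a finite-dimensional space and a compact set, which is closed in $\mathscr L_p(Q^+)$.

To cover $Z$ we add further compact sets. For $k=0$ these are $\{0\}$ and the sets of constants with modulus in $[1/m,m]$. For $k=1$ they are the sets of affine functions bounded by $m$ on $\Omega$. Let $K$ and $B'$ be given by Lemma 3.1 for the resulting family.

*Step 2: $K$ is not one of the added sets.* Let $\Omega_\delta$ be the set of points of $\Omega$ within distance $\delta$ of the boundary. Since $|\Omega_\delta|\to0$ as $\delta\to0$, for any prescribed constant there are $\delta>0$ and $f\in B'$ with $f$ equal to that constant on $\Omega_\delta$. For a unit vector $e$ and $0<t<\delta$, the cap
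$$\{x\in\Omega:e\cdot x>\sup\nolimits_\Omega(e\cdot x)-t\}$$
has positive measure and lies in $\Omega_\delta$.

Let $k=0$. If $K=\{0\}$, prescribe the value $1$. The characteristic function of a cap is then closer to $f$ than $0$ is. If $K$ consists of non-zero constants, prescribe the value $0$. Each constant is then improved by replacing it with $0$ on a cap.

Let $k=1$, and prescribe the value $-m-1$. For small $t>0$, a non-constant $z\in K$ is improved by $\min(z,\sup_\Omega z-t)$, and a constant $z\in K$ by $z-(x_1-\sup_\Omega x_1+t)_+$.

All these competitors lie in $Z$, which contradicts $P_K(f)\subseteq P_Z(f)$. So $K$ is one of the sets defined by (6). As $Z=-Z$, we may assume that the sign is $+$.

*Step 3: dependence of $\ell$ on $z$.* Write $a_z,\kappa_z,\ell_z$ for the data in (6). On the part of $Q^+$ with $x_d<c-h$ we have $z=a_z$. On the part with $x_d>c+h$ we have $z=a_z+\kappa_z(x_d-\ell_z)^k$. By equivalence of norms on polynomials of bounded degree, $a_z$ and $\kappa_z$ are Lipschitz functions of $z\in K$. If $k=1$, so is $\kappa_z\ell_z$, and hence so is $\ell_z$.

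If $k=0$ and $\|z-y\|$ is small, then $|z-y|\ge1/(2m)$ between the graphs of $\ell_z$ and $\ell_y$. This gives $\int_D|\ell_z-\ell_y|\le(2m)^p\|z-y\|^p$. Since the functions $\ell_z$ are uniformly bounded, we have for all $z,y\in K$
$$\|\ell_z-\ell_y\|\le C\|z-y\|^p\quad(k=0),\qquad\|\ell_z-\ell_y\|\le C\|z-y\|\quad(k=1).\tag{7}$$

*Step 4: the base target.* Choose $\Lambda$ that bounds all $z\in K$ on the $1$-neighborhood of $\Omega$. If $k=1$, let $\Lambda$ also bound their Lipschitz constants on $\mathbb R^d$. Choose a bounded $f_0\in B'$. When $k=1$ and $p<2$, we require in addition that
$$\sup_{z\in K}\int_\Omega|f_0-z|^{p-2}<\infty .\tag{8}$$

To obtain (8), start from a function in $B'$ that is Lipschitz on $\mathbb R^d$. Add $\delta$ times the fractional part of $Rx_1$, taking first $\delta$ small and then $R$ large. Within a cube containing $\Omega$, each line parallel to the first axis is divided into a bounded number of intervals on which $f_0-z$ increases with slope at least $1$. Since $p-2>-1$, (8) follows.

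*Step 5: verification of (5).* Put $Q=D\times[c-2h,c+2h]$, and let $M\ge\Lambda+1$. Let $z\in K$, $0<s<\min(h,1)$ and $S(\ell_z,s)\subseteq E\subseteq Q$. Put $z^\pm(x)=z(x',x_d\pm s)$, so that $z^\pm\in Z$. The constants $C$ below do not depend on $z$, $s$, $E$ or $M$.

Let $k=0$. On $Q$, the difference $z^+-z$ equals $\kappa_z$ on the lower half of $S(\ell_z,s)$ and vanishes elsewhere, up to a null set. Also $\int_\Omega|z^+-z|\le Cs$. Treating $E$ and $\Omega\setminus E$ separately, we get
$$\|f_E-z^+\|^p-\|f_E-z\|^p\le s\left(C-\frac pm|D|(M-\Lambda)^{p-1}\right).\tag{9}$$

Let $k=1$. Put $r=f_E-z$ and $b^\pm=z^\pm-z$, so that $|b^\pm|\le\Lambda s$. We use the elementary inequality
$$|r-b|^p-|r|^p\le-p|r|^{p-1}\operatorname{sgn}(r)\,b+C_p(|r|+|b|)^{p-2}b^2\tag{10}$$
with $b=b^+$ and $b=b^-$, add, and integrate.

The function $b^++b^-$ vanishes at distance greater than $s$ from the hyperplanes of $z$, so $\int_\Omega|b^++b^-|\le Cs^2$. Hence the linear terms in (10) contribute at most $Cs^2$ on $\Omega\setminus E$. On $Q$ we have
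$$b^++b^-=\kappa_z\,(s-|x_d-\ell_z(x')|)_+ .$$
This function is non-negative, vanishes on $Q\setminus E$, and has integral $\kappa_z|D|s^2$. On $E$ we have $r\ge M-\Lambda$.

The quadratic terms contribute at most $Cs^2$ on $\Omega\setminus E$, by boundedness if $p\ge2$ and by (8) if $p<2$. On $E$, where $1\le r\le M+\Lambda$, they contribute at most $C_M|E|s^2$, with $C_M$ independent of $z$, $s$ and $E$. Altogether,
$$\|f_E-z^+\|^p+\|f_E-z^-\|^p-2\|f_E-z\|^p\le s^2\left(C+C_M|E|-\frac pm|D|(M-\Lambda)^{p-1}\right).\tag{11}$$

Fix $M$ so that $\frac pm|D|(M-\Lambda)^{p-1}>C+1$. Then choose $0<\eta<\min(h,1)$ so that $f_E\in B'$ whenever $|E|<\eta$ and, if $k=1$, so that $C_M\eta\le1$. For $s<\eta$ and $|E|<\eta$, the right-hand side of (9) or (11) is negative. Thus $z\notin P_Z(f_E)$. Since $P_K(f_E)\subseteq P_Z(f_E)$, condition (5) holds.

Theorem 3.5 now gives a target $f=f_E\in B'$ with $\dim\{\ell_z:z\in P_K(f)\}\ge1$. By (7), $\dim P_K(f)\ge p$ if $k=0$, and $\dim P_K(f)\ge1$ if $k=1$. □

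For Heaviside networks on the cube, (E) removes the existence hypothesis.

**Corollary 4.6.** *Let $1<p<\infty$ and $n,d\ge1$, and let $G$ be the set of characteristic functions of half-spaces. The targets whose best approximations from $span_n\,G$ form a set of Hausdorff dimension at least $p$ are dense in $\mathscr L_p([0,1]^d)$.*

Sets of rectifier networks need not be closed in $\mathscr L_p$ [19], so not every ball need be an existence ball. With one hidden layer of $n$ units, there is an existence ball about each network $z_0$ that has non-zero output weights and $n$ distinct hyperplanes meeting $\Omega$. Indeed, let $z_j\to z_0$, normalize the hidden parameter vectors to length one, and pass to a subsequence along which they converge. Since $z_0$ is locally affine off the limiting hyperplanes, these must be the $n$ hyperplanes of $z_0$. The limiting units and the constant function are then linearly independent, so the output weights converge as well. Thus a neighborhood of $z_0$ in $Z$ lies in some $Z_m$, and existence follows as in Lemma 4.1.

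## 5. Discussion

The discontinuity theorem of [11] rests on non-convexity and does not distinguish smooth units from rough ones. Away from zero the distinction is decisive. For radial units of fixed width in $\mathscr L_2(\mathbb R^d)$, $d\ge2$, only two behaviors occur near a regular network. Best approximation is either unique and Lipschitz, or uncountably non-unique on a dense set. Which one occurs depends on whether the unit lies in $W^{2,2}$, and not on the number of units.

Two features of the results cannot be improved. The smoothness threshold is exact by Corollary 4.4. The dense sets of targets cannot be replaced by sets of the second category, because of Stechkin's theorem.

Other questions are not settled here. The threshold is proved only for $p=2$, for one width, and on the whole of $\mathbb R^d$. It is natural to ask whether $W^{2,p}$ is the threshold for other $p$. In Theorem 4.5, the hyperplanes along which the best approximations jump or bend form a set of dimension at least one. This is the largest possible value when $d=1$. For $d\ge2$ and general $n$, we do not know whether dimension $d$ occurs for a dense set of targets.
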